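# Likelihood queries under context-free constraints: a square-root law for ambiguity two and for stochastic grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a hidden Markov model emits a word of length $L$ generated by a context-free grammar is easy to compute for unambiguous grammars, and hard once a word may have two derivations. We determine how hard. For ambiguity two, over a fixed alphabet, we give a deterministic algorithm running in time $2^{O(\sqrt{L\log s})}$ up to polynomial factors, where $s$ bounds the numbers of non-terminals and states. Under the Exponential Time Hypothesis this exponent is optimal, and ambiguity three admits no $2^{o(L/\log L)}$ algorithm. The algorithm computes the inner product of two arbitrary weighted grammars at a given length, over any commutative semiring. It also settles the case where the model is a stochastic context-free grammar: the same exponent is optimal for computing the likelihood of an unambiguous constraint and for approximating that of an arbitrary one. Finally, we give an FPRAS for every context-free constraint in every observable operator model, negative entries included.

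---

Grammars are a natural way to question a probabilistic model of text. One may want the probability that its output is a well-formed program, or that it contains a given syntactic construction. Marzouk and de la Higuera (2022) formalised such queries as the *likelihood problem*: given a model, a context-free grammar (CFG) $G$ and a length $L$, find the total probability of the words of length $L$ generated by $G$. For hidden Markov models (HMMs) they obtained a polynomial algorithm for unambiguous grammars, NP-hardness for ambiguity two, and a fully polynomial randomized approximation scheme (FPRAS) for polynomial ambiguity. They asked about unrestricted ambiguity and about other models, starting with stochastic context-free grammars (SCFGs).

Hardness at ambiguity two goes back to Bertoni et al. (1991), and Amarilli et al. (2025) prove #P-hardness for a fixed union of two unambiguous linear languages. These results do not say how much time is needed. To our knowledge, no $2^{o(L)}$ algorithm was known for ambiguity two or for SCFG models.

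On the approximation side, Meel and de Colnet (2026) gave an FPRAS for counting the words of any CFG; see arXiv:2612.23540 for a simpler estimator. This covers HMMs once hidden paths are encoded in the words, and Sun and Meel (2026) treat automaton constraints directly. The encoding needs a finite-state model with non-negative entries, so it applies neither to SCFGs nor to general observable operator models (OOMs).

Our results give the following picture for a fixed alphabet. The lower bounds assume the Exponential Time Hypothesis (ETH) and are stated precisely in Theorem 6.

| Model | Exact, ambiguity 1 | Exact, ambiguity 2 | Exact, ambiguity 3 | Approximate, any CFG |
|---|---|---|---|---|
| HMM, OOM | polynomial (known) | $2^{\Theta(\sqrt{L\log s})}$ | not $2^{o(L/\log L)}$ | polynomial (new for OOMs) |
| SCFG | $2^{\Theta(\sqrt{L\log s})}$ | not $2^{o(L/\log L)}$ | not $2^{o(L/\log L)}$ | $2^{\Theta(\sqrt{L\log s})}$ |

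Two derivation trees of one word form a planar graph, which has small separators (Lipton and Tarjan, 1980). The contrast between two and three pushdown stores is classical (Book and Greibach, 1970; Galil et al., 1989). Here, however, the graph is not given. We must sum over exponentially many graphs and count each one once, although it has many separators.

The closest earlier algorithm is that of Marx and Miltzow (2016), who count the triangulations of $n$ points in time $n^{O(\sqrt n)}$ using canonical thin layers and short paths. We follow that plan, with the layering of Baker (1994). To reach the optimal exponent we avoid naming vertices, select the layers with logarithmically many counters, and group letters into blocks. Between two selected layers, the computation is the likelihood algorithm for *unambiguous* grammars, run on a new encoding of the graph.

Section 1 describes the objects algebraically. Section 2 proves the main theorem. Section 3 gives the lower bounds and the approximation schemes.

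## 1. Algebraic descriptions of grammars, models and networks

The alphabet $\Sigma$ has at least two letters, $\epsilon$ is the empty word, and logarithms are binary. For a set of words $X$, put $f(X)=\sum_{w\in X}f(w)$. Throughout, $s$ is an upper bound on $|\Sigma|$ and on the numbers of non-terminals and states in the input. We set
$$\Phi=\log s+\sqrt{L\cdot\log|\Sigma|\cdot\log s}.$$
The notation $O^*$ hides a polynomial in the input length. A *circuit* is a straight-line program using only $+$, $\times$ and the constants $0,1$.

### 1.1. Weighted grammars and automata

A *weighted grammar* over a commutative semiring $\mathbb K$ is a tuple $H=\langle[n],\pi,\mathcal M,\{\beta_\sigma\}_{\sigma\in\Sigma}\rangle$, with $\pi,\beta_\sigma\in\mathbb K^n$ and $\mathcal M\in\mathbb K^{n\times n\times n}$. It computes $f_H(w)=\pi^T\beta_H(w)$, where $\beta_H(\sigma)=\beta_\sigma$ and, for $|w|\ge2$,
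$$\beta_H(w)[i]=\sum_{\substack{w=uv\\u,v\ne\epsilon}}\ \sum_{j,k}\mathcal M[i,j,k]\,\beta_H(u)[j]\,\beta_H(v)[k].$$

A CFG $G$ in Chomsky form is the case of $0/1$ weights with $\pi$ a unit vector. Then $f_G(w)$ counts derivation trees, $L_G$ is the support of $f_G$, and $G$ is *$k$-ambiguous* if $f_G\le k$. In an SCFG, $\pi$ and the rule weights of each non-terminal are rational probability distributions.

A *weighted automaton* $A=\langle[m],\alpha,\{A_\sigma\},\omega\rangle$ computes $f_A(w)=\alpha^TA_w\omega$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$. An OOM (Jaeger, 2000) is such an automaton that defines a stochastic process. We take its entries to be rational, of either sign. HMMs are OOMs with non-negative entries. The *likelihood* of $G$ in a model $M$ is $f_M(L_G\cap\Sigma^L)$.

**Lemma 1** (Bar-Hillel et al., 1961). *The product $f_H\cdot f_A$ is computed by a weighted grammar with $nm^2$ non-terminals.*

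*Proof.* Give $(p,i,q)$ the initial weight $\alpha[p]\pi[i]\omega[q]$ and the letter weights $\beta_\sigma[i]A_\sigma[p,q]$. Give the rule $(p,i,q)\to(p,j,r)(r,k,q)$ the weight $\mathcal M[i,j,k]$. ∎

Let $b=\lfloor\log s/\log|\Sigma|\rfloor$ and $\ell=\lceil L/b\rceil$, so that $\sqrt\ell\log s=O(\Phi)$. Let $\Delta$ be the set of non-empty words of length at most $b$, viewed as an alphabet of at most $2s$ letters. Cut $w\in\Sigma^L$ into $\ell$ blocks, all of length $b$ except possibly the first, to obtain $\hat w\in\Delta^\ell$.

**Lemma 2.** *There is a weighted grammar $\hat H$ over $\Delta$, with $s^{O(1)}$ non-terminals, such that $f_{\hat H}(\hat w)=f_H(w)$ for $w\in\Sigma^L$ and $f_{\hat H}$ vanishes on the rest of $\Delta^\ell$. Its weights are computed from those of $H$ by a circuit of size $s^{O(1)}$.*

*Proof.* Use non-terminals $(x,i,y)$, where $x,y$ are words of length less than $b$. On blocks $u_1,\dots,u_p$, this non-terminal is to have the value
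$$\beta_H(x\,u_1\cdots u_p\,y^{-1})[i]$$
if $y$ is a proper, possibly empty, suffix of $u_p$, and $0$ otherwise. Here $y^{-1}$ deletes that suffix. For $p=1$ this defines the letter weights.

For $p\ge2$, split a derivation at the lowest common ancestor of the first letters of $u_1$ and $u_p$. The context above this node derives $x_1\,i'\,y_1$ from $i$, where $x=x_1x_2$. For a unique $t<p$ and a unique proper suffix $z$ of $u_t$, the two children derive
$$x_2u_1\cdots u_tz^{-1}\qquad\text{and}\qquad z\,u_{t+1}\cdots u_p(y_1y)^{-1}.$$
Let $C[i,x_1,i',y_1]$ be the total weight of such contexts. It equals $\beta_H(x_1\diamond y_1)[i]$ for a new letter $\diamond$ whose vector is the unit vector $e_{i'}$. By induction on $p$, the required values are obtained with the rules
$$(x_1x_2,i,y)\to(x_2,j,z)\,(z,k,y_1y)\quad\text{of weight}\quad\sum_{i'}C[i,x_1,i',y_1]\,\mathcal M[i',j,k].$$
Give $(\epsilon,i,\epsilon)$ the initial weight $\pi[i]$, and all other non-terminals the initial weight $0$. Finally, apply Lemma 1 with a two-state automaton that checks the block lengths. ∎

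### 1.2. Planar networks

A *rooted planar map* is a connected multigraph embedded in the oriented sphere, with a distinguished half-edge, up to orientation-preserving homeomorphism. The vertex of that half-edge is the *root*. A *corner* is the sector between two consecutive half-edges at a vertex.

Let $\Lambda$ be a set of $g\ge2$ labels with an involution $\lambda\mapsto\bar\lambda$. A *network* is a rooted planar map with at least two vertices, a label on each half-edge and a mark in $\{0,1\}$ on each corner, such that:

- **(N1)** the two halves of each edge have labels of the form $\lambda,\bar\lambda$;
- **(N2)** the marks in each face sum to $1$;
- **(N3)** the root has no loop, and deleting it leaves a connected graph.

The *type* of a vertex of degree $p$, read counterclockwise from a given half-edge, is the sequence $(\lambda_1,\mu_1,\dots,\lambda_p,\mu_p)$ of its labels and marks. The root is read from the distinguished half-edge.

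Let $W$ assign an element of $\mathbb K$ to each type of degree three, independently of the starting half-edge. For a type $u$ of degree two, put
$$Z_N(u)=\sum\ \prod_{v\ne\text{root}}W(v).$$
The sum is over all networks with root type $u$ and with $N$ other vertices, all of degree three.

**Theorem 3.** *A circuit computing $Z_N(u)$ from the values of $W$ can be built in time $g^{O(\sqrt N)}$.*

The proof is in Appendix A.

## 2. The likelihood problem for grammars of ambiguity two

For two weighted grammars, define
$$\langle H_1,H_2\rangle_L=\sum_{w\in\Sigma^L}f_{H_1}(w)f_{H_2}(w).$$
The main theorem places no restriction on their ambiguity.

**Theorem 4.** *A circuit computing $\langle H_1,H_2\rangle_L$ from the weights of $H_1$ and $H_2$, valid over every commutative semiring, can be built in time $2^{O(\Phi)}$.*

*Proof.* It suffices to prove the bound $s^{O(\sqrt L)}$. Applying it to $\hat H_1$ and $\hat H_2$ at length $\ell$ then gives $s^{O(\sqrt\ell)}=2^{O(\Phi)}$. The case $L=1$ is a direct sum, so let $L\ge2$.

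Let $N_1,N_2$ be the sets of non-terminals, taken disjoint. For each $x\in N_1\cup N_2\cup\Sigma$, introduce labels $x^+$ and $x^-$, exchanged by the involution. They stand for the tail and the head of a directed edge carrying $x$. We use two kinds of vertices, listed counterclockwise.

- A *split* has labels $(i^-,x^+,y^+)$, with $i\in N_1$ and $x,y\in N_1\cup\Sigma$. Only the corner between its outgoing edges has mark $1$.
- A *merge* has labels $(i^+,y^-,x^-)$, with $i\in N_2$ and $x,y\in N_2\cup\Sigma$. All its marks are $0$.

In both cases $x$ is the *left* edge and $y$ the *right* edge. The weight of the vertex is $\sum_{j,k}\mathcal M[i,j,k]\,\eta_x[j]\,\eta_y[k]$, evaluated in the grammar of $i$. Here $\eta_x=e_x$ for a non-terminal and $\eta_x=\beta_x$ for a letter. All other types have weight $0$. We claim that
$$\langle H_1,H_2\rangle_L=\sum_{i\in N_1,\ j\in N_2}\pi_1[i]\,\pi_2[j]\ Z_{2L-2}(i^+,1,j^-,1).\tag{1}$$

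The left side is a sum over a word and two binary trees with $L$ leaves, whose internal nodes carry non-terminals. Draw the first tree above the word and the mirror image of the second below it. Join their leaves by edges carrying the letters, and join their tops through a root placed at infinity. Each of the $L-1$ faces between consecutive letters contains the marked corner of exactly one split. Each of the two remaining faces contains one root corner. We obtain a network of the correct weight, and different triples give different networks.

Conversely, take a network of splits and merges with such a root. Each split has one incoming edge, so the splits reachable from the root form a binary tree $T_1$. Its leaves are letter edges $a_1,\dots,a_p$, from left to right. Similarly, the merges from which the root is reachable form a tree $T_2$ with leaves $b_1,\dots,b_q$. We show that the two lists agree.

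Call a corner a *source* if both its edges leave the vertex, and a *sink* if both enter it. Sources and sinks alternate around a face. The marked corners are the sources and the two root corners. By (N2), a face containing a root corner is therefore bounded by one directed walk from the root to itself. One of these two walks uses left edges throughout, and the other uses right edges. Each contains exactly one letter edge, so $a_1=b_1$ and $a_p=b_q$.

Suppose that $a_t=b_t$ with $t<p$. Consider the face of the source at the lowest common ancestor of $a_t$ and $a_{t+1}$. By (N2), it is bounded by two directed walks that avoid the root and end at a single merge $v$.

- The first walk passes through $a_t$, enters intermediate merges by their right edges, and enters $v$ by its left edge.
- The second passes through $a_{t+1}$, enters intermediate merges by their left edges, and enters $v$ by its right edge.

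Since $a_t=b_t$, the vertex $v$ belongs to $T_2$, and $a_{t+1}$ is the leaf of $T_2$ that follows $b_t$. Thus $a_t=b_t$ for all $t\le p$, and $p=q$. By connectivity, the two trees and the root form the whole network. Counting vertices gives $p=L$. This proves (1), and Theorem 3 completes the proof. ∎

**Corollary 5.** *The following can be computed exactly and deterministically in time $O^*(2^{O(\Phi)})$:*

1. *the likelihood of a 2-ambiguous CFG in an HMM or an OOM;*
2. *the likelihood of an unambiguous CFG in an SCFG.*

*Proof.* If $f_G$ takes values in $\{0,1,2\}$, the indicator function of $L_G$ is $(3f_G-f_G^2)/2$. Let $H$ compute $f_G\cdot f_A$, by Lemma 1, and let $U$ be an unambiguous grammar for $\Sigma^+$. Then
$$f_A(L_G\cap\Sigma^L)=\tfrac32\langle H,U\rangle_L-\tfrac12\langle H,G\rangle_L.$$
For an SCFG $P$ and an unambiguous $G$, the likelihood is $\langle P,G\rangle_L$.

To control bit lengths, multiply the weights of both grammars by a common denominator $Q$. The inner product is multiplied by $Q^{4L}$ and becomes an integer with polynomially many bits. Evaluate the circuit modulo a number exceeding twice a bound on its absolute value. ∎

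• **Complexity.** For a fixed grammar and a fixed model, the time is $2^{O(\sqrt L)}$. In general, the main term of $\Phi$ is the geometric mean of $L\log|\Sigma|$, the exponent of exhaustive enumeration, and $\log s$.

• **Note.** The same bound applies to other questions about *arbitrary* grammars. Two CFGs share a word of length $L$ exactly when $\langle G,G'\rangle_L>0$. A CFG has an ambiguous word of length $L$ exactly when $\langle G,G\rangle_L>\langle G,U\rangle_L$.

## 3. The likelihood problem for higher degrees of ambiguity

### 3.1. The hardness of ambiguity degrees two and three

By the sparsification lemma (Impagliazzo et al., 2001), ETH excludes a $2^{o(n)}$ algorithm for 3-SAT with at most $n$ variables and $n$ clauses.

**Theorem 6.** *Assume ETH. There are fixed grammars $G_1,G_2,G_3$, with $G_k$ being $k$-ambiguous, for which the following hold.*

1. *Fix a rational $\gamma\in[0,1)$ and put $\psi=\lceil L^\gamma\rceil\lceil\log L\rceil$. On models of description length $2^{O(\psi)}$, no algorithm running in time $2^{o(\sqrt{L\psi})}$ computes the likelihood of $G_2$ in an HMM, or decides whether the likelihood of $G_1$ in an SCFG is zero.*
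2. *On models of description length $L^{O(1)}$, no algorithm running in time $2^{o(L/\log L)}$ computes the likelihood of $G_3$ in an HMM, or that of $G_2$ in an SCFG.*

*Under the randomized form of ETH, the same holds for bounded-error algorithms.*

The proof is in Appendix B. Part 1 shows that Corollary 5 has the right dependence on both $L$ and $s$, from polynomial-size models up to models of size $2^{L^\gamma}$. It also applies to relative approximation in SCFGs, since such an approximation detects zero.

### 3.2. Approximating the likelihood of an arbitrary CFG

An *$\varepsilon$-approximation* is an estimate within a factor $1\pm\varepsilon$ of the true value with probability at least $3/4$. For SCFG models, the lower bound above is attained whatever the ambiguity of the constraint.

**Theorem 7.** *Take $s\ge L$. The likelihood of any CFG in any SCFG can be $\varepsilon$-approximated in time $O^*(2^{O(\Phi)}\varepsilon^{-O(1)})$.*

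For finite-state models, polynomial time suffices even when paths cancel.

**Theorem 8.** *There is an FPRAS for $\sum_{w\in L_G\cap\Sigma^L}|f_A(w)|$, given any CFG $G$, any weighted automaton $A$ over $\mathbb Q$, and $L$ in unary. In particular, there is an FPRAS for the likelihood of any CFG in any OOM.*

Theorem 8 contains word counting for CFGs. Taking a difference of two HMMs, it also contains their total variation distance at length $L$, which Bhattacharyya et al. (2026) approximate more generally for models on a common fixed tree. Our proof combines the derivation-tree variance argument of Meel and de Colnet with sensitivity sampling (Langberg and Schulman, 2010). Both theorems are proved in Appendix C.

## Conclusion

The exact likelihood problem in HMMs changes character twice along the ambiguity hierarchy. It is polynomial at degree one. Under ETH, its optimal exponent is $\sqrt{L\log s}$ at degree two, and it is almost fully exponential from degree three onwards. Replacing the HMM by an SCFG lowers both thresholds by one. Approximation removes the dependence on ambiguity: it costs polynomial time in OOMs and the square-root exponent in SCFGs.

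We have not optimised the constants in the exponents. The factor $\log L$ between the lower bound and exhaustive enumeration at degree three remains open.

## Appendix A. Proof of Theorem 3

Let $k=2^d$ be the least power of two with $k\ge\sqrt N$, and let $t=\lceil3\sqrt N\rceil$. We work in the semiring $\mathbb K'$ obtained from $\mathbb K[z_0,\dots,z_d]$ by discarding monomials with an exponent above $N$. One operation in $\mathbb K'$ costs $(N+1)^{O(d+1)}=2^{O(\sqrt N)}$ operations in $\mathbb K$. The *depth* of a vertex is its distance from the root.

For a root without loops, (N3) is equivalent to the following condition.

**(N3′)** No face contains two root corners.

Indeed, two root corners in one face give a closed curve that meets the map only at the root and separates its neighbours. Conversely, suppose that two consecutive root edges lead to different components. The face walk that leaves their common corner along one of them must first return to the root at another corner.

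### A.1. Shallow networks

The *tour* of a spanning tree visits the half-edges and corners of the root counterclockwise, starting from the distinguished half-edge. At a half-edge leading to a child, it tours that child recursively, starting from the parent edge, and then resumes.

Call the tree *canonical* if every non-tree edge has the following property: when its first visited end has tree depth $i$, its second has tree depth $i$ or $i-1$.

**Lemma 9.** *Every network has exactly one canonical tree, and its tree depths equal the depths.*

*Proof.* In a canonical tree, tree depth changes by at most one along every edge of the network. It therefore equals depth.

Suppose the parent edges of all vertices of depth at most $i$ are fixed. They determine the order in which the tour visits the half-edges at depth $i$. A vertex $v$ of depth $i+1$ is toured immediately after the upper half $h$ of its parent edge, before any further half-edge at depth $i$. So the condition holds for the other edges between $v$ and depth $i$ exactly when $h$ is the first half-edge at depth $i$ that leads to $v$. This gives existence and uniqueness, level by level. ∎

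Let $2\le e\le k+1$. A network is *$e$-shallow* if:

- all depths are at most $e$, and no edge has both ends at depth $e$;
- the vertices of depths $1,\dots,e-1$ have degree three;
- the root and the vertices of depth $e$ have degree at most $t$.

Suppose we are given weights $W_i(x)\in z_0\mathbb K'$ for $1\le i\le e$. A vertex of depth $i$ receives $W_i(x)$, where $x$ is its type read from its canonical parent edge. Let $\mathrm{Sh}(u)$ be the sum, over $e$-shallow networks of root type $u$, of the product of these weights.

**Lemma 10.** *$\mathrm{Sh}(u)$ can be computed with $g^{O(\sqrt N)}$ operations.*

*Proof.* We use the classical encoding of maps with a spanning tree (Mullin, 1967; see Bernardi, 2007). A rooted planar map with a spanning tree corresponds bijectively to a rooted plane tree with extra half-edges, together with a perfect matching of those half-edges that is non-crossing along the tour. Cutting the sphere along the tree turns the matching into chords of a disc. Hence two corners lie in the same face exactly when the same matched pairs enclose them.

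Follow the canonical tour and write:

- $\langle x\rangle$ on entering a non-root vertex of type $x$;
- $c_{\mu\rho}$ at a corner of mark $\mu$, where $\rho=1$ at the root and $\rho=0$ elsewhere;
- $[_\theta$ and $]_\theta$ at the first and second halves of a non-tree edge.

Here $\theta=(\lambda,i,i')$ records the label of the first half and the depths of the two ends. We allow only $i'\in\{i,i-1\}$, and we exclude $(i,i')=(0,0)$ and $(e,e)$. The resulting words are characterised by two conditions.

*The tree condition.* It is checked by a deterministic weighted automaton $B$. A state lists the types on the path from the root to the current vertex, each with a pointer to its next half-edge or corner. The automaton starts with $u$ and accepts when the list is empty.

At a corner, $B$ requires the corresponding corner letter. After the last corner of a vertex, it removes that vertex from the list. At a half-edge of label $\lambda$ and depth $i$, it reads one of the following:

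- a bracket $[_{(\lambda,i,\cdot)}$ or $]_{(\bar\lambda,\cdot,i)}$;
- if $i<e$, a letter $\langle x\rangle$ whose first label is $\bar\lambda$ and whose degree is allowed at depth $i+1$.

In the second case it appends $x$ to the list, with the pointer at its first corner, and the transition has weight $W_{i+1}(x)$. All other transitions have weight $1$. A list contains at most $k$ types of degree three and at most two further types of degree at most $t$. So $B$ has $g^{O(k+t)}=g^{O(\sqrt N)}$ states and letters.

*The face condition.* The word is well bracketed, with equal indices $\theta$ on matched brackets. The corner letters directly inside any one pair satisfy $\sum\mu=1$ and $\sum\rho\le1$, and so do those outside all pairs. These words are generated unambiguously from $X_{10}$ and $X_{11}$ by
$$X_{00}\to\epsilon,\qquad X_{ab}\to\langle x\rangle X_{ab}\ \mid\ c_{\mu\rho}X_{a-\mu,\,b-\rho}\ \mid\ [_\theta\,X_{1b'}\,]_\theta\,X_{ab},$$
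where all subscripts of $X$ lie in $\{0,1\}$.

A word satisfying both conditions decodes to a unique map with a spanning tree. The bracket indices make the tree canonical, and they exclude root loops and edges within depth $e$. The label checks give (N1), and the face condition gives (N2) and (N3′). By Lemma 9, these words are in bijection with the $e$-shallow networks of root type $u$.

Thus $\mathrm{Sh}(u)$ is the weight in $B$ of an unambiguous context-free language. Let $X_{ab}^{(j)}$ be the sum of the matrices $B_v$ over the words $v$ of length $j$ generated by $X_{ab}$. The rules express it by sums and products of the matrices $B_\sigma$ and of the matrices $X^{(j')}$ with $j'<j$.

A network with more than $N$ non-root vertices has weight zero in $\mathbb K'$. So only lengths $j\le(N+1)(2t+1)$ are needed, and the bound follows. ∎

### A.2. Cutting a network into shallow networks

Fix $r\in\{0,\dots,k-1\}$ and put
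$$\zeta(D)=\prod_{0\le j\le d,\ \ D\equiv r\ (\mathrm{mod}\ 2^j)}z_j.$$
This monomial always contains $z_0$. For $D\ge0$, call a network *$D$-thin* if:

- its root has degree at most $t$, and all other vertices have degree three and depth at most $N-D$;
- for every $e\ge2$ with $D+e\equiv r\pmod k$, each component of the subgraph on depths $\ge e$ is joined to the rest by at most $t$ edges.

Define
$$F_D(u)=\sum\ \prod_{v\ne\text{root}}W(v)\,\zeta(D+\operatorname{depth}v),$$
summing over $D$-thin networks of root type $u$. Then $F_D(u)\in z_0\mathbb K'$, and $F_D=0$ for $D\ge N$. The *mirror* of a type $x=(\lambda_1,\mu_1,\dots,\lambda_p,\mu_p)$ is
$$x^*=(\bar\lambda_1,\,1-\mu_p,\,\bar\lambda_p,\,1-\mu_{p-1},\dots,\bar\lambda_2,\,1-\mu_1).$$

**Lemma 11.** *Let $e\ge2$ be least with $D+e\equiv r\pmod k$. Then $F_D(u)=\mathrm{Sh}(u)$ for the weights*
$$W_i(x)=W(x)\,\zeta(D+i)\,\mathbf 1[D+i\le N]\quad(i<e),\qquad W_e(x)=F_{D+e-1}(x^*).$$

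*Proof.* Take a $D$-thin network and a component $C$ of its subgraph on depths $\ge e$. Every vertex outside $C$ has a shortest path to the root that avoids $C$. So $C$ and its complement are both connected. By planar duality, a simple closed curve separates them and crosses exactly the edges between them, once each.

Collapsing the side of $C$ replaces $C$ by one vertex $v_C$ of degree at most $t$. Collapsing the other side gives a map $P_C$, whose new vertex we take as its root. All half-edges on the cut keep their labels.

Since $C$ is connected, $P_C$ satisfies (N3) and hence (N3′). Each corner of $v_C$ therefore replaces one stretch of a face boundary running through $C$. Give that corner the sum $\mu\in\{0,1\}$ of the marks on the stretch. The same stretch, with one root corner, is a face of $P_C$. Give this root corner the mark $1-\mu$. Both maps then satisfy (N1) and (N2).

Collapse all the components in this way. Contracting connected sets does not affect (N3), so the result is an $e$-shallow network. In each $P_C$, distinguish the root half-edge lying on the canonical parent edge of $v_C$. The cyclic orders on the two sides of the curve are opposite. So if $v_C$ has type $x$, then $P_C$ has root type $x^*$.

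Conversely, take an $e$-shallow network. For each vertex of depth $e$ and type $x$, take a network of root type $x^*$. Delete that vertex and that root, and join the corresponding edges. By (N3′), each deleted corner is replaced by one stretch with the same total mark. The result is therefore a network.

All edges at a deleted vertex led to depth $e-1$. Hence depths below $e$ are unchanged, and a vertex of depth $\delta\ge1$ in an inserted piece gets depth $e-1+\delta$. The pieces, without their roots, are exactly the components on depths $\ge e$. The two constructions are thus inverse to each other.

By the same formula for depths, the whole network is $D$-thin exactly when every piece is $(D+e-1)$-thin and the remaining vertices have depth at most $N-D$. The weights multiply as stated. ∎

We can now compute all the $F_D(u)$ for decreasing $D$. This takes $N\cdot g^{O(t)}$ applications of Lemma 10.

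### A.3. Counting each network once

Take a network counted by $Z_N(u)$. For a given $r$, let $c_j$ be the number of its non-root vertices whose depth is congruent to $r$ modulo $2^j$. In particular $c_0=N$. Say that $r$ is *selected* if, for every $0\le j<d$,
$$2c_{j+1}\le c_j\ \text{ when bit }j\text{ of }r\text{ is }0,\qquad 2c_{j+1}<c_j\ \text{ when it is }1.\tag{2}$$
Once the lower $j$ bits are fixed, (2) chooses the smaller of two subclasses, with ties going to $0$. So exactly one $r$ is selected, and for it $c_d\le N/k\le\sqrt N$.

An edge leaving a component on depths $\ge e$ has an end at depth $e$. If $e\equiv r\pmod k$, there are at most $3c_d\le t$ such edges. The network is therefore $0$-thin for its selected $r$, and it appears in $F_0(u)$ with the monomial $z_0^{c_0}\cdots z_d^{c_d}$.

Consequently, $Z_N(u)$ is the sum, over the $k$ values of $r$, of those coefficients of $F_0(u)$ whose exponents satisfy (2) and $c_0=N$. The computation uses $g^{O(\sqrt N)}$ additions and multiplications, in an order that does not depend on $W$. ∎

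## Appendix B. Proof of Theorem 6

A letter is a triple of instructions, one for each of three stacks. An instruction pushes a specified bit, pops a specified bit, or idles. Let $D_i$ be the set of words that give a legal history of stack $i$, from empty to empty. It has the unambiguous grammar
$$S\to\epsilon\mid zS\mid xSyS,$$
where $z$ idles on stack $i$, $x$ pushes a bit on it, and $y$ pops the same bit.

Drop $\epsilon$ and convert to Chomsky form, which preserves unambiguity. Add a new start symbol with copies of the start rules of the first $k$ grammars. This gives a $k$-ambiguous grammar $G_k$ for the non-empty words of $D_1\cup\dots\cup D_k$.

Below we build a layered automaton for a set $R\subseteq\Sigma^L$. Trim it, give uniform probabilities to the transitions leaving each state, and add idle loops in the last layer. This yields an HMM $A$ whose support at length $L$ is $R$. Likewise, Lemma 1, trimming and uniform probabilities yield an SCFG with support $R\cap D_i$. If one of these sets is empty, the formula at hand is unsatisfiable and we stop. All weights of languages are taken at length $L$.

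**Part 1.** Take a 3-CNF with at most $n$ variables and $n$ clauses. Let $L$ be least with $L\psi\ge4n^2$. Then $L\psi=\Theta(n^2)$ and $\psi=o(n)$. Consider the following program.

1. Push $n$ arbitrary bits on stack 1.
2. Make $\lceil n/\psi\rceil$ passes, each moving all the bits between stacks 1 and 2. During a pass, record which of the next $\psi$ clauses are satisfied. Reject at its end unless all of them are.
3. Pop the bits, and idle until time $L$.

For large $n$, the active part takes at most $n^2/\psi+3n\le L$ steps. Let $R$ consist of the instruction words of non-rejecting runs, when popped bits may be chosen freely. It has an automaton with at most $(L+1)2^\psi$ states. The formula is satisfiable exactly when $R\cap D_1\cap D_2\ne\emptyset$. Now
$$f_A(D_1\cap D_2)=f_A(D_1)+f_A(D_2)-f_A(L_{G_2}).$$
The first two terms are likelihoods of unambiguous grammars, computable in time $2^{O(\psi)}=2^{o(n)}$ (Marzouk and de la Higuera, 2022). An algorithm for the last term in time $2^{o(\sqrt{L\psi})}=2^{o(n)}$ would contradict ETH.

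In the SCFG with support $R\cap D_2$, the likelihood of $G_1$ is positive exactly when the formula is satisfiable. This gives the second claim.

**Part 2.** For each variable, choose a bit and push one copy on stack 1 for each occurrence of the variable.

Sort these at most $3n$ bits by clause number, using binary radix sort from the least significant digit. In each round, move the bits to stack 2 or stack 3 according to the current digit. Then move back the contents of stack 3, followed by those of stack 2. Each class is reversed twice, so the round is stable. The schedule does not depend on the values of the bits. Finally, pop the bits and check the clauses in order.

After padding, this gives $L=\Theta(n\log n)$ and an automaton for $R$ with $O(L)$ states. The formula is satisfiable exactly when $R\cap D_1\cap D_2\cap D_3\ne\emptyset$. We have
$$f_A(D_1\cap D_2\cap D_3)=f_A(L_{G_3})-\sum_if_A(D_i)+\sum_{i<j}f_A(D_i\cap D_j).$$
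For the SCFG $P$ with support $R\cap D_3$, we have
$$f_P(D_1\cap D_2)=f_P(D_1)+f_P(D_2)-f_P(L_{G_2}).$$
Apart from the likelihoods of $G_3$ and $G_2$, every term on the right is an inner product of two weighted grammars. Theorem 4 computes it in time $2^{O(\sqrt{L\log L})}=2^{o(n)}$. Since $L/\log L=\Theta(n)$, both claims follow. All the reductions are deterministic, so they also apply under randomized ETH. ∎

## Appendix C. Proofs of Theorems 7 and 8

### C.1. Stochastic grammars

We use the following result (Meel and de Colnet, 2026, Theorem 4 and Lemma 3). For $(+,\times)$ programs whose inputs are variables and whose gates all compute homogeneous multilinear polynomials, there is an FPRAS for the number of distinct monomials of the output.

Apply Lemma 2 to the SCFG $P$ and to $G$. The likelihood is the sum of $f_{\hat P}(v)$ over the words $v\in\Delta^\ell$ with $f_{\hat G}(v)>0$. Replace the positive weights of $\hat G$ by $1$. Scale those of $\hat P$ by a common denominator, so that they become integers below $2^c$, with $c$ polynomial. This multiplies the answer by a known factor.

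Index the non-terminals of $\hat P$ by spans $0\le i<j\le\ell$. Keep the initial weights at span $(0,\ell)$, the letter weights at spans $(i-1,i)$, and the rules $(X,i,k)\to(Y,i,j)(Z,j,k)$. A derivation now uses $2\ell$ distinct weight entries.

Give each entry its own variables $y_{h,0},y_{h,1}$ for $1\le h\le c$. If its value is $a$, replace it by
$$\sum_{0\le a'<a}\ \prod_{h=1}^c y_{h,\,\mathrm{bit}_h(a')}.$$
This polynomial has $a$ monomials. Grouping them by the highest bit at which $a'$ differs from $a$ gives a circuit of size $O(c^2)$.

Apply Theorem 4 to these two grammars at length $\ell$. Since $s\ge L$, the resulting circuit has size $O^*(s^{O(\sqrt\ell)})=O^*(2^{O(\Phi)})$. A monomial of its output specifies a derivation of $\hat P$ whose yield lies in the support of $\hat G$, together with an integer below each of its weights. The output is therefore multilinear and homogeneous, and its number of distinct monomials is the scaled likelihood.

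Remove the gates that compute zero, answering $0$ if the output is one of them. Then remove the gates that do not feed the output. As there is no cancellation, every remaining gate is multilinear and homogeneous. A constant gate can feed a non-constant gate only as a factor, and dropping that factor preserves the set of monomials. The quoted FPRAS now applies. ∎

### C.2. Automata with signed weights

An *item* $q=(X,i,j)$ consists of a non-terminal and a span $0\le i<j\le L$. Let $L_q$ be the set of words of length $j-i$ derivable from $X$.

For $x\in L_q$ with $|x|\ge2$, choose the first rule and split, in a fixed order, that give $x=x'x''$ with $x'\in L_{q'}$ and $x''\in L_{q''}$. Recursively, this defines a tree $T(q,x)$ of fewer than $2L$ pairs (item, word). It can be found by parsing.

Let $J=\lceil64L/\varepsilon^2\rceil$, and write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of $m\times m$ matrices.

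> **Algorithm 1.** Process the items $q$ by increasing span length.
>
> 1. For $x\in L_q$, put $\nu_q(x)=1$ if $|x|=1$, and $\nu_q(x)=\rho_{q'}(x')\rho_{q''}(x'')$ otherwise. List the support $S$ of $\nu_q$ from the lists of the children.
> 2. For $x\in S$, compute by linear programming
> $$\kappa(x)=\max\Big\{\nu_q(x)\,|\langle B,A_x\rangle|\ :\ \sum_y\nu_q(y)\,|\langle B,A_y\rangle|\le1\Big\}.$$
> 3. Round $\min\{1,\,J\kappa(x)+1/|S|\}$ up to a power of $1/2$, and call it $p_q(x)$. Outside $S$, put $p_q(x)=1$.
> 4. Using an independent coin for each pair $(q,x)$, let $\xi_{q,x}=1/p_q(x)$ with probability $p_q(x)$, and $0$ otherwise. Put $\rho_q(x)=\nu_q(x)\xi_{q,x}$, and store the non-zero values.
>
> Return $\sum_x\rho_q(x)|f_A(x)|$ for the start item of span $(0,L)$.

**Running time.** The expression $\sum_y\nu_q(y)|\langle B,A_y\rangle|$ is a seminorm in $B$. Modulo its kernel, choose an Auerbach basis $B_1,\dots,B_r$, with $r\le m^2$. These are unit vectors in which every unit vector has coordinates of absolute value at most one. Then $\kappa(x)\le\sum_i\nu_q(x)|\langle B_i,A_x\rangle|$, and so $\sum_x\kappa(x)\le m^2$.

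Each stored list therefore has expected size at most $2(Jm^2+1)$. Abort if the total size exceeds eight times the sum of these bounds. This happens with probability at most $1/8$. Each stored weight is a product of fewer than $2L$ powers of two, each bounded by the size of a set $S$. So the time is polynomial. We analyse the process without the abort.

**Moments.** We have $\rho_q(x)=\prod\xi$, over the nodes of $T(q,x)$. The probability $p_q(x)$ depends only on coins of spans strictly inside that of $q$. Integrating the factors by decreasing span length gives $\mathbb E\rho_q(x)=1$.

Put $V_q(x)=\mathbb E\rho_q(x)^2-\mathbb E\nu_q(x)^2\ge0$. We claim that
$$\mathbb E[\rho_q(x)\rho_q(y)]=\sum_\tau\ \prod_{(a,z)\in\tau}V_a(z),\tag{3}$$
where $\tau$ ranges over the antichains of $T(q,x)\cap T(q,y)$, including the empty one.

A common node has the same subtree in both trees. So the maximal common nodes have disjoint spans, and no non-common node has its span inside one of them. Reveal all coins within these spans first, and the remaining coins by increasing span length. Each non-common factor occurs once and has conditional mean one, so these factors integrate out in reverse order.

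By independence of disjoint spans, what remains is the product of $\mathbb E\rho_a(z)^2$ over the maximal common nodes. Now expand
$$\mathbb E\rho_a(z)^2=V_a(z)+\mathbb E\rho_{a'}(z')^2\ \mathbb E\rho_{a''}(z'')^2,$$
where the last product is $1$ at a leaf. This proves (3). The same formula gives $\mathbb E[\nu_q(x)\nu_q(y)]$ if the top node is excluded from $\tau$.

**Variance.** Call $h$ a *test function* if it is a finite sum of functions $x\mapsto|\langle B,A_x\rangle|$. We prove by induction on span length that, for every test function $h$,
$$V_q(x)\,h(x)\le\tfrac2J\,h(L_q).\tag{4}$$

Fix an antichain $\tau=\{(a_1,z_1),\dots,(a_r,z_r)\}$ of $T(q,x)$ whose nodes satisfy (4). Let $Y_\tau$ be the set of words $y\in L_q$ whose tree contains $\tau$. Let $y[u]$ be the result of replacing each $z_i$ in $y$ by a word $u_i\in L_{a_i}$.

The matrix $A_{y[u]}$ is linear in each $A_{u_i}$. Hence $\sum_{y\in Y_\tau}h(y[u])$ is a test function of each $u_i$. Applying (4) to one coordinate at a time gives
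$$\prod_iV_{a_i}(z_i)\cdot h(Y_\tau)\ \le\ \big(\tfrac2J\big)^r\sum_u\sum_{y\in Y_\tau}h(y[u])\ \le\ \big(\tfrac2J\big)^r\,h(L_q).\tag{5}$$
The last step holds because the words $y[u]$ are distinct members of $L_q$.

By induction, (5) applies to all antichains that omit the top node. Summing over them, we obtain
$$\mathbb E\Big[\nu_q(x)\sum_y\nu_q(y)h(y)\Big]\le(1+2/J)^{2L}\,h(L_q)\le2\,h(L_q).$$
For $x\in S$, the definition of $\kappa$ gives $\nu_q(x)h(x)\le\kappa(x)\sum_y\nu_q(y)h(y)$. Step 3 gives $(1/p_q(x)-1)\kappa(x)\le1/J$. Since $V_q(x)=\mathbb E[\nu_q(x)^2(1/p_q(x)-1)]$, inequality (4) follows.

Now (5) holds for all antichains. Take the start item and the test function $h=|f_A|$, which corresponds to $B=\alpha\omega^T$. The output has mean $Z=h(L_q)$. By (3) and (5), its second moment is at most
$$(1+2/J)^{2L}Z^2\le(1+\varepsilon^2/8)\,Z^2.$$
If $Z=0$, the output is $0$. Otherwise, Chebyshev's inequality bounds the probability of a relative error above $\varepsilon$ by $1/8$. Together with the abort, the failure probability is at most $1/4$. ∎
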